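# Reiteration of Policies as an Exact Stop Criterion in the (s,S) Inventory Model

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask what can be concluded when the iterative method of *Tijms* [1973] yields the same (s,S) policy several times in succession. Let the smallest possible demand be $d\ge1$, let $r$ and $R$ be the usual bounds on $s$ and $S$, and put $k=\lfloor (R-r)/d\rfloor$. Under a constant discount factor, a policy produced $\min(R-r+1,\,2k+1)$ times in succession is produced for ever and is exactly optimal. For discount factor one it is average cost optimal, even if the values keep oscillating. This run length is best possible in terms of $d$ and $k$ when $k\ge2$. Under the discount factors $n/(n+1)$, such a run can be ended only by a policy that is at least as good. If zero demand is possible, undiscounted reiteration still gives an explicit error bound. For any fixed non-constant demand, reiteration can certify average cost optimality if and only if the demand is always positive and the discount factors contain arbitrarily long strings of ones. Finally, in general finite decision problems, an irreducible transition matrix admits such a criterion if and only if it has no eigenvalue in $(0,1)$.

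## 1. The inventory model and preliminaries

We use the model of [*Tijms*, 1973]. One item is reviewed periodically, shortages are backlogged, and every order costs $K\ge0$. The demands $D_1,D_2,\ldots$ are independent copies of a non-negative integer random variable $D$, with $\phi(j)=\Pr(D=j)$ and $0<ED<\infty$. We write $D(t)=D_1+\dots+D_t$.

A period in which the stock on hand and on order is $y$ after ordering is charged $L(y)\ge0$; a constant lead time is absorbed in $L$. The function $L$ is non-increasing up to an integer $S_0$, is non-decreasing from $S_0$ on, and exceeds $K+L(S_0)$ for large $|y|$. Put
$$Y=\{r,\ldots,R\}=\{y\mid L(y)\le K+L(S_0)\}.$$

The $(s,S)$ policy raises the stock to $S$ whenever it is below $s$. Its cycle length is $\tau=\min\{t\mid D(t)>S-s\}$, and its average cost is
$$a(s,S)=\Big\{K+E\sum_{t=0}^{\tau-1}L(S-D(t))\Big\}\Big/E\tau. \tag{1}$$
The least value $g$ of $a(s,S)$ is also the minimal average cost over all policies.

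Given discount factors $0\le\alpha_n\le1$, the iterative method starts from $f_0=0$ and computes
$$G_n(y)=L(y)+\alpha_nEf_{n-1}(y-D),\qquad f_n(i)=\min_{y\ge i}\{K\delta(y-i)+G_n(y)\}, \tag{2}$$
where $\delta(0)=0$ and $\delta(j)=1$ for $j>0$. Let $S_n$ be the smallest minimizer of $G_n$, and $s_n$ the smallest $y$ with $G_n(y)\le K+G_n(S_n)$. We say that *stage $n$ produces* $(s_n,S_n)$. By [*Veinott*, 1966], in the form quoted in [*Tijms*, 1973], we have $r\le s_n\le S_n\le R$ and
$$f_n(i)=K+G_n(S_n)\quad(i<s_n),\qquad f_n(i)=G_n(i)\quad(i\ge s_n). \tag{3}$$
From (2), $f_n(i)\le K+f_n(y)$ for $i\le y$. By induction, $f_n$ and $G_n$ are non-increasing up to $S_0$. These facts give $G_n(S_0)\le K+G_n(S_n)$, so $s_n\le S_0$.

We shall use Theorems 1 and 2(c) of [*Tijms*, 1973] in the following form. Let $\gamma_0=0$ and $\gamma_n=1+\alpha_n\gamma_{n-1}$. Suppose that $\alpha_n=n/(n+1)$ for all $n$, or that $\alpha_n=1$ for all $n$ and $\Pr(D>R-r)>0$. Then
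$$v(i)=\lim_{n\to\infty}\{f_n(i)-\gamma_ng\}\ \text{ exists and is finite for } i\le R, \tag{4}$$
and $(s_n,S_n)$ is average cost optimal for large $n$. In particular, some optimal policy $(s^*,S^*)$ has $s^*,S^*\in Y$ and $s^*\le S_0$.

*Tijms* ends with a doubt about stopping when the policy repeats. In his Table 4, a non-optimal policy is produced at 145 consecutive stages. We ask whether any number of repetitions proves optimality. The costs can bring two policies arbitrarily close to a tie, so one would expect not. Nevertheless, for positive demand and a constant discount factor, $R-r+1$ repetitions always suffice.

The stop criteria known to us for stochastic problems use the values $f_n$. Examples are the bounds of *Odoni* [1969], their analogues for varying discount factors [*Hordijk-Tijms*, 1975; *Lee-Ryu*, 2025], and the elimination of actions [*Hastings*, 1976]. Turnpike theorems give conditions under which the policies are optimal from some stage on [*Shapiro*, 1968; *Lewis-Paul*, 2019; *Piunovskiy*, 2021]; for the discounted inventory model see [*Feinberg-Lewis*, 2018]. That stage depends on how nearly the actions are tied, and it is not bounded by the size of the problem [*Feinberg-He*, 2020].

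Closest in spirit are the tests for deterministic knapsack and lot size problems in [*Gilmore-Gomory*, 1966] and [*Lundin-Morton*, 1975]. There, agreement over a block of horizons settles all longer horizons, because an optimal path must pass through the block. With random demand we use a renewal identity instead. It is related to the "blind" stopping rules of *Lovász* and *Winkler* [1995], to which we return in Section 4.

## 2. Reiteration of a policy

From now on $G_n$ is regarded as a vector on $Y$. Fix $r\le s\le S\le R$. Stage $n$ produces $(s,S)$ if and only if $G_n$ lies in the set $C(s,S)$ of vectors $G$ satisfying
$$\begin{aligned}&G(y)>G(S)\quad(y<S),&&G(y)\ge G(S)\quad(y>S),\\&G(y)>K+G(S)\quad(y<s),&&G(s)\le K+G(S).\end{aligned} \tag{5}$$
This set is convex and is invariant under the addition of constants.

For $i,j\in Y$, let $Q(i,j)=\phi(i-j)$ if $j\ge s$ and $Q(i,j)=0$ otherwise. Let $\rho(i)=\Pr(i-D<s)$. The stock after ordering is a Markov chain whose matrix $P$ acts by $Px=Qx+x(S)\rho$. If stage $n$ produces $(s,S)$, then by (2) and (3)
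$$G_{n+1}=L+\alpha_{n+1}(K\rho+PG_n). \tag{6}$$
Put $p_t=\Pr(\tau=t)$ and $q_t=\Pr(\tau>t)$.

When $\phi(0)=0$, let $d$ be the smallest possible demand, and define
$$k=\lfloor(R-r)/d\rfloor,\qquad N_0=\min(R-r+1,\,2k+1),\qquad J=\{y\in Y\mid y<r+d\}.$$
Thus $N_0=k+1$ if $d=1$, and $N_0=2k+1$ if $d\ge2$. In this case $Q^{k+1}=0$, $\tau\le k+1$ and $p_t=(Q^{t-1}\rho)(S)$. Since $f_{n-1}$ is constant below $r$, the vector $G_n-L$ is constant on $J$ for every $n$.

**Lemma 1:**

Let $\phi(0)=0$. If $x$ is constant on $J$, then $\sum_{t=0}^kq_tP^{N_0-1-t}x$ is constant on $Y$.

*Proof:*

State $S$ can be reached from every state, so $P$ fixes only the constant vectors. Applying $P-I$ to the sum, we see that it suffices to prove
$$P^{N_0}x=\sum_{t=1}^{k+1}p_tP^{N_0-t}x. \tag{7}$$

Let $d=1$. The matrix $Q$ is nilpotent and $P-Q$ has rank one, so
$$\det(I-zP)=1-z\big((I-zQ)^{-1}\rho\big)(S)=1-\sum_tp_tz^t.$$
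As $P$ has order $N_0$, (7) is the Cayley-Hamilton theorem.

Let $d\ge2$. After subtracting a constant we may take $x=0$ on $J$. Then $Q^kx=0$, because $R-kd<r+d$. Put $u_n=(P^nx)(S)$ and $u_{-1}=0$. By induction, $P^nx=Q^nx+\sum_{t=1}^nu_{n-t}Q^{t-1}\rho$. Hence, for $n\ge k$,
$$P^nx=\sum_{t=1}^{k+1}u_{n-t}Q^{t-1}\rho,\qquad u_n=\sum_{j=1}^{k+1}p_ju_{n-j},$$
the second equation being the first one evaluated at $S$. Therefore
$$P^{2k+1}x=\sum_{t=1}^{k+1}\sum_{j=1}^{k+1}p_ju_{2k+1-t-j}Q^{t-1}\rho=\sum_{j=1}^{k+1}p_jP^{2k+1-j}x.\qquad\square$$

**Theorem 1:**

Let $\phi(0)=0$, $0<\beta\le1$ and $m\ge0$. Suppose that stages $m+1,\ldots,m+N_0$ all produce $(s,S)$, and that $\alpha_n=\beta$ for $m+2\le n\le m+N_0$.

(a) If the iteration is continued with $\alpha_n=\beta$, every later stage produces $(s,S)$.

(b) If $\beta=1$, the $(s,S)$ policy is average cost optimal. If $\beta<1$, it minimizes the expected $\beta$-discounted cost for every initial stock.

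*Proof:*

(a) Put $n=m+N_0+1$ and $\Delta_j=G_{j+1}-G_j$. The vector $\Delta_{m+1}$ is constant on $J$. By (6), $\Delta_{m+1+t}=\beta^tP^t\Delta_{m+1}$ for $0\le t<N_0$. So Lemma 1 shows that $\sum_{t=0}^k\beta^tq_t\Delta_{n-1-t}$ is constant. Rearranging,
$$G_n=\sum_{t=1}^{k+1}\big(\beta^{t-1}q_{t-1}-\beta^tq_t\big)G_{n-t}+\text{constant}.$$
The coefficients are non-negative and sum to one. Each $G_{n-t}$ lies in $C(s,S)$, since $n-t\ge m+1$. Hence $G_n\in C(s,S)$, and (a) follows by induction.

(b) The first $m+N_0$ stages do not depend on later discount factors, so we may continue as in (a). The quantity $f_n(i)$ is the least expected cost over periods $t=0,\ldots,n-1$ when period $t$ has weight $\alpha_n\cdots\alpha_{n-t+1}$. This weight is $\beta^t$, except in the last $m$ periods, where it is at most $\beta^{t-m}$.

By (a), $f_n(i)$ equals the cost of using the $(s,S)$ policy for $n-m$ periods, plus a term $O(\beta^n)$. If $\beta=1$, then $f_n(i)/n\to a(s,S)$, while $f_n(i)$ is at most the $n$-period cost of any policy. If $\beta<1$, then $f_n(i)$ tends to the discounted cost of the $(s,S)$ policy, while its limit is at most the discounted cost of any policy. $\square$

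**Remark 1:**

For positive demand and a constant discount factor, every run of equal policies is therefore either shorter than $N_0$ or infinite. If the sequence $(s_n,S_n)$ converges at all, this is recognized within $N_0-1$ stages of its last change. The first decision is then known for every longer horizon.

With the varying factors $n/(n+1)$ a long run may end, but only through a policy improvement step in the sense of *Howard* [1960].

**Theorem 2:**

Let $\phi(0)=0$ and $\alpha_n=n/(n+1)$ for all $n$. If stages $n-N_0,\ldots,n-1$ all produce $(s,S)$, then $a(s_n,S_n)\le a(s,S)$.

*Proof:*

Put $m=n-N_0-1$. Let $h$ solve the Poisson equation $h+a(s,S)=L+K\rho+Ph$ on $Y$. Then $h-L$ is constant on $J$.

Define $\Delta_j=(j+2)G_{j+1}-(j+1)G_j$. The vector $\Delta_{m+1}-L$ is constant on $J$, and (6) gives $\Delta_{j+1}=L+K\rho+P\Delta_j$ for $m<j<m+N_0$. Hence
$$\Delta_{m+1+t}=h+t\,a(s,S)+P^t(\Delta_{m+1}-h),\qquad 0\le t<N_0.$$
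By Lemma 1, $\sum_tq_t\Delta_{n-1-t}-(E\tau)h$ is constant. That is,
$$(n+1)G_n=\sum_{t=1}^{k+1}p_t(n-t+1)G_{n-t}+(E\tau)h+\text{constant}. \tag{8}$$
The coefficients on the right are non-negative and sum to $n+1$.

Fix $i\le R$. Let $y$ and $y'$ be the levels to which the policies $(s,S)$ and $(s_n,S_n)$ bring the stock $i$. The affine function
$$G\mapsto K\delta(y'-i)+G(y')-K\delta(y-i)-G(y)$$
is non-positive at $G_n$ and non-negative at each $G_{n-t}$. By (8) it is non-positive at $h$.

Now take $i=j-D$ with $j\in Y$, and average over $D$. With primes referring to $(s_n,S_n)$, we get
$$L+K\rho'+P'h\le L+K\rho+Ph=h+a(s,S).$$
Averaging under the stationary distribution of $P'$ completes the proof. $\square$

The next theorem allows zero demand. Let $\nu$ be the number of $t\ge1$ with $D(t)\le R-r$, and let $\nu'$ be an independent copy of $\nu$.

**Theorem 3:**

Let $\phi$ be arbitrary. Suppose that stages $m+1,\ldots,m+N$ all produce $(s,S)$, and that $\alpha_n=1$ for $m+2\le n\le m+N$. Then
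$$a(s,S)-g\le2K\Pr(\nu+\nu'\ge N).$$

*Proof:*

Subtracting a constant from $L$, we may assume $L(S_0)=0$. Then $0\le L\le K$ on $Y$, and $a(s,S)\le2K$.

Put $M=m+N$. For $1\le j\le M$ let $w_j=\alpha_{j+1}\cdots\alpha_M$ and $F_j=w_jf_j$. For $j\le0$ let $w_j=0$ and $F_j=0$. The $w_j$ are non-decreasing and equal one for $j>m$. For all $j\le M$ and $i\le R$,
$$F_j(i)=\min_{i\le y\le R}\big\{w_j[K\delta(y-i)+L(y)]+EF_{j-1}(y-D)\big\}. \tag{9}$$
Let $W_j$ be the common value of $F_j$ below $r$, and put $c_j=W_j-W_{j-1}$. Induction in (9) gives $F_j\ge F_{j-1}$, so $c_j\ge0$. By Section 1,
$$F_j(i)\le W_j\quad(i\le S_0),\qquad F_j(i)\le w_jK\delta(y-i)+F_j(y)\quad(i\le y\le R). \tag{10}$$

Let $\tau^*$ and $q_t^*$ refer to the optimal policy $(s^*,S^*)$. Following this policy for one cycle in (9), and then using the first part of (10), gives $W_j\le gE\tau^*+EW_{j-\tau^*}$. Equivalently,
$$\sum_{t\ge0}q_t^*c_{j-t}\le gE\tau^*\qquad(j\le M). \tag{11}$$

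For the policy $(s,S)$ define $e_j=a(s,S)E\tau-\sum_{t\ge0}q_tc_{j-t}$. We claim that
$$e_{m+l}\le2K\,E\tau\,\Pr(\nu\ge l)\qquad\text{for all integers }l\le N. \tag{12}$$
For $l\le0$ this follows from $a(s,S)\le2K$ and $c_j\ge0$.

Let $l\ge1$, $j=m+l$ and $X_t=S-D(t)$. Put $\xi_n(i)=L(i)+EF_{n-1}(i-D)-F_n(i)$. Since $W_j=K+L(S)+EF_{j-1}(X_1)$, telescoping gives
$$e_j=E\Big[\sum_{t=1}^{\tau-1}\xi_{j-t}(X_t)+\big\{W_{j-\tau}-F_{j-\tau}(X_\tau)\big\}\Big].$$
Regard the expression in braces as the term with index $t=\tau$. A term with index $t$ vanishes if $t<l$, because stage $j-t$ then produces $(s,S)$ and has weight one. It also vanishes if $X_t<r$.

Every term is at most $K$. For the last term this follows from (10). For the others, let $y$ attain the minimum in $F_n(i)$. Then (10) gives
$$EF_{n-1}(i-D)\le w_{n-1}K\delta(y-i)+EF_{n-1}(y-D)\le F_n(i),$$
so $\xi_n(i)\le L(i)\le K$.

It follows that $e_j\le K\sum_{t\ge l}\Pr(\tau\ge t,\ X_t\ge r)$. The event in this sum implies the two independent events $D(t-l)\le S-s$ and $D(t)-D(t-l)\le R-r$. Its probability is therefore at most $q_{t-l}\Pr(\nu\ge l)$. This proves (12).

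Now sum $q_tq_u^*c_{M-t-u}$ over $t,u\ge0$ in both orders. By (11),
$$\sum_uq_u^*\{a(s,S)E\tau-e_{M-u}\}\le g\,E\tau\,E\tau^*.$$
Let $\zeta$ be independent of $\nu$, with $\Pr(\zeta=u)=q_u^*/E\tau^*$. Then (12) yields $a(s,S)-g\le2K\Pr(\nu+\zeta\ge N)$. Finally, $q^*_{u+l}\le q_u^*\Pr(\nu\ge l)$ for $l\ge0$. Summing over $u$ shows that $\zeta$ is stochastically smaller than $\nu'$. $\square$

If $\phi(0)=0$, the bound vanishes for $N\ge2k+1$. If $\phi(0)>0$, it is at most $\phi(0)^N$ times a polynomial in $N$. It involves no mixing condition.

## 3. The limits of the criterion

Part (b) of the next theorem applies whenever all $\alpha_n<1$. It thus confirms the doubt of *Tijms* for the varying discount factors that he studied.

**Theorem 4:**

Fix the sequence $\{\alpha_n\}$ and a demand distribution that is not concentrated on one point.

(a) Suppose that $\phi(0)=0$ and that $\{\alpha_n\}$ contains arbitrarily long strings of ones. Then for all $m$ and $b$ there is an $N$ such that, for all costs with $R-r\le b$, a policy produced at all of the stages $m+1,\ldots,m+N$ is average cost optimal.

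(b) In every other case there is a $b$ such that, for every $N$, some costs with $R-r=b$ make stages $1,\ldots,N$ all produce the same policy, which is not average cost optimal.

*Proof:*

(a) Choose $N$ so that these stages include a string of $b+1$ ones, and apply Theorem 1.

(b) Take $K=1$ and $L(0)=0$. Let $L(y)=\ell\in(0,1)$ for $1\le y\le R$, and $L(y)=2$ elsewhere. Then $r=S_0=0$, so $s_n=0$ for all $n$.

On $\{1,\ldots,R\}$ define the matrix $A(y,j)=\phi(y-j)$, the vector $\psi(y)=\Pr(1\le D\le y)$, and the vectors
$$H_1=\ell,\qquad H_{n+1}=\ell+\alpha_{n+1}(AH_n-\psi). \tag{13}$$
By (6), $H_n(y)=G_n(y)-G_n(0)$ as long as the earlier stages have produced $(0,0)$. Hence stages $1,\ldots,N$ produce $(0,0)$ if $H_1,\ldots,H_N$ are strictly positive.

These vectors are continuous in $\ell$. So it suffices to find $R$ and $\ell_0\in(0,1)$ such that all $H_n$ are strictly positive at $\ell=\ell_0$, while $(0,0)$ is not optimal for $\ell<\ell_0$.

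Suppose first that $\phi(0)>0$. Let $R$ be the smallest positive demand, and let $\ell_0=\phi(R)$. Then $A=\phi(0)I$ and $\psi\le\ell_0$, so (13) keeps $H_n$ strictly positive at $\ell_0$. By (1),
$$\frac{a(0,R)}{a(0,0)}=\frac{1-\phi(0)+\ell}{1-\phi(0)+\phi(R)},$$
which is less than one for $\ell<\ell_0$.

Suppose next that $\phi(0)=0$ and that no $p$ consecutive $\alpha_n$ equal one. Let $u(y)$ be the probability that $D(t)=y$ for some $t\ge0$. Put $U(y)=u(0)+\dots+u(y)$ and
$$H(y)=1-u(y)-(1-\ell)U(y-1),\qquad 1\le y\le R.$$
By (1), $a(0,y)-a(0,0)=H(y)/U(y)$. The renewal equations for $u$ and $U$ give $H=\ell+AH-\psi$.

Let $x=\ell-H$, that is, $x(y)=u(y)+(1-\ell)(U(y-1)-1)$. This is non-negative, and it is positive for $y\ge d$. From (13),
$$H_1-H=x,\qquad H_{n+1}-H=(1-\alpha_{n+1})x+\alpha_{n+1}A(H_n-H). \tag{14}$$
As $\alpha_1$ plays no role, set $\alpha_1=0$. Let $t<p$ be the least index with $\alpha_{n-t}<1$. Then (14) gives
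$$H_n-H\ge(1-\alpha_{n-t})A^tx\ge0,\qquad (A^tx)(y)>0\ \text{ for } y\ge(t+1)d. \tag{15}$$

We have $u(y)<1$ for all $y\ge1$. Indeed, $\lceil y/d\rceil-1$ demands of size $d$ followed by a larger demand jump over $y$. The ratio $(1-u(y))/U(y-1)$ is therefore positive, and it tends to zero as $y\to\infty$.

Choose $R$ so large that the minimum of this ratio over $1\le y\le R$ is less than one and is attained only at points $y\ge pd$. Call the minimum $1-\ell_0$. At $\ell=\ell_0$ we have $H\ge0$, with zeros only at points $y\ge pd$. By (15), all $H_n$ are then strictly positive. For $\ell<\ell_0$ some $H(y)$ is negative, so $(0,0)$ is not optimal. $\square$

**Theorem 5:**

Let $\alpha_n=1$ for all $n$, and let $d\ge1$ and $k\ge2$ be given. There is a model with smallest demand $d$ and $\lfloor(R-r)/d\rfloor=k$ in which stages $1,\ldots,N_0-1$ all produce the same policy, which is not average cost optimal.

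*Proof:*

For $d=1$, use the preceding example with $R=k$ and $\phi(j)=2^{-j}$, $j\ge1$. Then $(1-u(y))/U(y-1)=1/(y+1)$. So at $\ell_0=k/(k+1)$ the vector $H$ is non-negative and vanishes only at $R$. By (14), $H_n=H+A^{n-1}x$, which is strictly positive for $n\le k=N_0-1$. Now decrease $\ell$ slightly.

For $d\ge2$, put $K=1$, $S=kd$ and $R=S+1$. Let
$$\phi(d)=\tfrac12,\qquad\phi(2d+1)=\varepsilon,\qquad\phi(R+1)=\tfrac12-\varepsilon,\qquad 0<\varepsilon\le\tfrac14.$$
Let $L(y)=\sigma(S-y)$ for $0\le y\le S$, where $0<\sigma S\le1/4$, and let $L(R)=\ell\in(0,1)$. Continue $L$ with slope $-2$ to the left and slope $2$ to the right. Then $L$ is convex and $Y=\{0,\ldots,R\}$.

Let $c_n$ be the expected cost in the $n$-th period of the $(0,S)$ policy when it starts with an order. Write $a=a(0,S)$. Neither quantity depends on $\ell$, and both are at least $\Pr(D>R)\ge1/4\ge L(0)$.

Suppose that the stages before $n$ have produced $(0,S)$. The function $G_n$ is strictly decreasing on $\{0,\ldots,S\}$, because $L$ is strictly decreasing and $f_{n-1}$ is non-increasing there. Also $G_n(0)-1-G_n(S)=L(0)-c_n\le0$. Hence stage $n$ produces $(0,S)$ if $G_n(R)>G_n(S)$.

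Compare cycles started from $R$ and from $S$ under the same demands. The first lasts one period longer exactly when some $D(t)$ equals $R$. With $z_t=\Pr(D(t)=R)$ we obtain
$$G_n(R)-G_n(S)=\ell-\sigma\sum_{t=1}^{n-1}q_t+\sum_{t=1}^{n-1}z_t\{L(0)-c_{n-t}\}.$$
By the same comparison in (1), $a(0,R)-a$ has the sign of $\ell-\ell_0$, where
$$\ell_0=\sigma\sum_{t\ge1}q_t+\sum_{t\ge1}z_t\{a-L(0)\}.$$
For small $\varepsilon$ we have $0<\ell_0<1$. At $\ell=\ell_0$,
$$G_n(R)-G_n(S)=\sigma\sum_{t\ge n}q_t+\sum_{t\ge n}z_t\{a-L(0)\}+\sum_{t<n}z_t(a-c_{n-t}). \tag{16}$$

If $\sigma=\varepsilon=0$, then $c_2=\dots=c_{k+1}=1/2$ and $a=1/(2-2^{-k})>1/2$. So we can fix $\sigma>0$ such that $a-c_j$ stays above a positive constant for $2\le j\le k+1$ and all small $\varepsilon$. As $\varepsilon\to0$ we have $z_{k-1}=(k-1)2^{2-k}\varepsilon$, while every other $z_t$ is $O(\varepsilon^2)$.

For $n\le k$, expression (16) is at least $\sigma2^{-k}-O(\varepsilon)$. For $k<n\le2k$, it equals $z_{k-1}(a-c_{n-k+1})+O(\varepsilon^2)$. Thus for small $\varepsilon$ it is positive for all $n\le2k=N_0-1$. Taking $\ell$ slightly below $\ell_0$ preserves these inequalities and makes $(0,R)$ better than $(0,S)$. $\square$

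## 4. Other Markovian decision problems

We now identify the property on which such a criterion depends. Consider a decision problem with finitely many states and actions. Apply undiscounted successive approximation $v_0,v_1,\ldots$ from an arbitrary $v_0$. Call a stationary policy *greedy* for $v_n$ if it attains, in every state, the minimum that defines $v_{n+1}$.

The spectral condition below is the one under which *Lovász* and *Winkler* [1995] reach the stationary distribution by a stopping time independent of the path. The convexity argument is of the kind used for linear recursions with non-negative coefficients [*Roitman-Rubinstein*, 1992]. What we add is the connection with reiteration.

**Theorem 6:**

For an irreducible stochastic matrix $P$ the following are equivalent.

(a) $P$ has no eigenvalue in $(0,1)$.

(b) There is an $N$ such that, in every problem, a policy with matrix $P$ that is greedy for $N$ consecutive iterates is greedy for all later iterates.

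(c) There is an $N$ such that, in every problem, a policy with matrix $P$ that is greedy for $N$ consecutive iterates is average cost optimal.

*Proof:*

Assume (a). We first show that some power $P^N$ is a convex combination of lower powers. Let $P$ have order $b$ and period $p$, and put $M=P^p$. The spectrum of $P$ is invariant under rotation through $2\pi/p$, so $M$ has no eigenvalue in $(0,1)$.

The powers of $M$ converge to a matrix $M^*$. The matrix $A=M-M^*$ has no positive eigenvalue, and $A^t=M^t-M^*\to0$. Let $\mathcal V$ be the span of $\{A^t\mid t\ge b\}$. Every tail of this sequence spans $\mathcal V$, because zero is a root of the minimal polynomial of $A$ of multiplicity at most $b$. If $\mathcal V=\{0\}$, then $M^{b+1}=M^b$, as required.

Otherwise, suppose that $0$ is not an interior point, relative to $\mathcal V$, of the convex hull of $\{A^t\mid t\ge b\}$. Then some non-zero linear functional $\chi$ on $\mathcal V$ has $\chi(A^t)\ge0$ for all $t\ge b$. The series $\sum_{t\ge b}\chi(A^t)z^t$ is a rational function and not a polynomial. By Pringsheim's theorem it has a positive pole. The reciprocal of this pole is an eigenvalue of $A$, a contradiction.

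So $0$ is interior to the convex hull of finitely many $A^t$. Since $A^t\to0$, some later power of $A$ lies in that hull. The same convex relation holds between the powers of $M$.

Now let a policy with matrix $P$ be greedy for $v_0,\ldots,v_{N-1}$. Let $a$ be its average cost and $h$ a solution of its Poisson equation. Then $v_t=h+ta+P^t(v_0-h)$ for $t\le N$. Up to a constant, $v_N$ is therefore a convex combination of $v_0,\ldots,v_{N-1}$. The policy is thus greedy for $v_N$, and (b) follows by induction.

Statement (b) implies (c), as in the proof of Theorem 1(b).

Finally, suppose that $Px=\lambda x$ with $0<\lambda<1$ and $x\ne0$ real. The vector $x$ has stationary mean zero, so $x(i)<0<x(j)$ for some $i$ and $j$. Let the policy with matrix $P$ have zero costs. Add one action, in state $i$, that moves to $j$ at cost $-\eta$, where $0<\eta<\lambda^Nx(j)$. Starting from $v_0=x$, we get $v_t=\lambda^tx$, and the original policy is greedy for all $t<N$. By irreducibility, using the new action gives a negative average cost. Hence (c) fails for every $N$. $\square$

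For an $(s,S)$ policy with positive demand, the proof of Lemma 1 shows that the non-zero eigenvalues of $P$ solve $E\lambda^{-\tau}=1$. The only positive solution is $\lambda=1$. A transient can therefore not decay from one side only, which is what would be needed to hide a slightly better policy for a long time.

## 5. Computational considerations

Theorem 1 is valid whether or not there are ties. To ensure that the required run occurs, we exclude them.

**Condition 1:**

(i) $L(y)\ne g$ for all $y\in Y$; (ii) all average cost optimal policies with $r\le s\le S\le R$ have the same $S$.

By (1), for given $\phi$, $r$ and $R$, this condition can fail only when $(K,L(r),\ldots,L(R))$ lies on one of finitely many hyperplanes.

**Theorem 7:**

Let $\phi(0)=0$ and let Condition 1 hold.

(a) Take $\alpha_n=n/(n+1)$ for $n\le m$ and $\alpha_n=1$ for $n>m$. If $m$ is large enough, all stages $n>m$ produce the same policy.

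(b) If $\Pr(D>R-r)>0$ and $\alpha_n=1$ for all $n$, all sufficiently late stages produce the same policy.

*Proof:*

For (a), first run the iteration with $\alpha_n=n/(n+1)$ for all $n$. In both cases (4) applies, and $G_n-(\gamma_n-1)g$ tends to $G(y)=L(y)+Ev(y-D)$ on $Y$.

Let $(s,S)$ be a policy that is produced infinitely often, and put $V=K+G(S)$. Then $G$ satisfies (5) with weak inequalities. By (3), $v(i)+g$ equals $V$ for $i<s$ and equals $G(i)$ for $s\le i\le R$. It follows that
$$G(y)-V=L(y)-g\quad(y\le s),\qquad G(y)-G(S)=\{a(s,y)-g\}E\tau_y\quad(y\ge s),$$
where $\tau_y$ is the cycle length of the policy $(s,y)$. In particular $a(s,S)=g$. By Condition 1, all inequalities in (5) are strict. So $G$ is an interior point of $C(s,S)$, which proves (b).

For (a), note that an undiscounted step maps $v$ to $v+g$ and does not increase supremum distances on $\{i\le R\}$. Thus for $n>m$ the vector $G_n$ differs from $G$ plus a constant by at most $\sup_{i\le R}|f_m(i)-\gamma_mg-v(i)|$. This tends to zero as $m\to\infty$. $\square$

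This gives a method that inspects only policies. For $m=1,2,4,\ldots$, follow $m$ discounted stages by $N_0$ undiscounted ones, and stop when the latter all agree. For positive demand its answer is exactly optimal, and under Condition 1 it stops. We give no bound on the stopping stage, and we do not claim that it is faster than the direct method of *Zheng* and *Federgruen* [1991].

**Remark 2:**

Zero demand, as in the Poisson case, can be removed by a standard transformation. Replace $\phi$ by the distribution of $D$ given $D>0$, replace $K$ by $(1-\phi(0))K$, and keep $L$. The numerator and denominator of (1) are both multiplied by $1-\phi(0)$, so every $a(s,S)$ is unchanged. The criterion then applies to the iteration for the transformed model.

Consider finally the example of [*Tijms*, 1973] with $\phi(4)=\phi(5)=1/2$, $K=24$, unit holding cost 4, unit shortage cost 10 and no lead time. Here $r=2$, $R=11$ and $d=4$, so $N_0=5$. He reports that the undiscounted iteration alternates between two policies for ever. With $\alpha_n=n/(n+1)$ his bounds need 211 stages to reach an accuracy of half a percent. Table 1 shows what happens if discounting is switched off after stage 4.

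Table 1. $\alpha_n=n/(n+1)$ for $n\le4$, and $\alpha_n=1$ afterwards

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $(s_n,S_n)$ | (2,5) | (2,5) | (2,9) | (3,9) | (3,9) | (3,9) | (3,9) | (3,9) |
| $f_n(1)-\alpha_nf_{n-1}(1)$ | 26 | 26 | 25.125 | 24.7 | 20.8 | 24.7 | 20.8 | 24.7 |

At stage 8, Theorem 1 proves that the policy $(3,9)$ is exactly optimal, with $g=22.75$. The last row alternates between 20.8 and 24.7 for ever, so in this run the upper and lower bounds on $g$ never meet.
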